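# Optimal Score Learning for Simulation-Based Inference: Anchored Regression, Comb Kernels, and the Exact Minimax Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Score Estimation (KSE), due to Kong, Matchev, Mrenna and Shyamsundar, learns the score of a black-box simulator with a bias that is quadratic in the kernel width. We show that no choice of kernel or difference function removes this bias, and we introduce an *anchored* regression whose bias can have any order. Suppose the likelihood ratio has $k$-th derivatives bounded by $L$ in $d$ parameters. We find the smallest worst-case bias attainable at a given variance, including its leading constant. We then prove that the minimax excess risk for learning the score in a function space of growing dimension $m$, from $n$ simulator calls, is

$$(1+o(1))\,\Gamma_k\,d\,L^{2/k}\,(dm/n)^{1-1/k},$$

with $\Gamma_k$ in closed form. The lower bound covers all estimators and all adaptive choices of simulation points. Anchored regression with an explicit comb kernel attains it.

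## 1 Introduction

A simulator returns independent events $x\sim p(x;\theta)$ at any requested value of $\theta\in\mathbb R^d$, but does not return the density. We want to learn the score at a parameter point $\theta_0$, as a function of $x$. Write $p_0=p(\cdot\,;\theta_0)$ and

$$r_\epsilon(x)=\frac{p(x;\theta_0+\epsilon)}{p(x;\theta_0)},\qquad s(x)=\nabla_\epsilon r_\epsilon(x)\big|_{\epsilon=0}.\tag{1}$$

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ refer to $L^2(p_0)$. The numbers $d\ge1$, $k\ge2$ and $L,\rho>0$ are fixed. All simulations are made in the ball $|\epsilon|<\rho$.

We call a model **$(k,L)$-smooth** if, on this ball, $p(\cdot\,;\theta_0+\epsilon)\ll p_0$, the map $\epsilon\mapsto r_\epsilon$ is $C^k$ with values in $L^2(p_0)$, and

$$\|\partial_u^k r_\epsilon\|\le L\qquad\text{for every unit vector }u.\tag{2}$$

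No regularity in $x$ is assumed. For small $\rho$, the Dirichlet model studied in [1] is $(k,L)$-smooth for every $k$, with $L$ depending on $k$.

The main result of [1] is the Kernel Score Approximation (KSA). One draws $\epsilon$ from a symmetric kernel $K$, simulates $x$ at $\theta_0+\epsilon$, and regresses an odd target $y$ on $x$. For a kernel of width $\lambda$, the bias is $O(\lambda^2)$ and the target has variance of order $\lambda^{-2}$. Appendix D of [1] tunes this trade-off within product kernels, by minimizing the leading bias terms one after another. We determine the best possible trade-off, and then the best accuracy that any method can reach.

### 1.1 Uses of the Score Error

**Locally optimal observables.** Suppose events are summarized by a fixed function $\hat s(x)$. The score of the summary is $\mathrm E[s\mid\hat s]$, so the lost Fisher information has trace $\|s-\mathrm E[s\mid\hat s]\|^2\le\|s-\hat s\|^2$. This is the error that we study.

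**Simulation budgets.** A convergence rate fixes the required number of simulations only up to an unknown factor. An exact constant fixes that factor, and shows when further tuning of a method cannot help in the worst case.

### 1.2 Earlier Techniques and What Is New Here

Table 1 lists the closest score estimators.

| Technique | Simulator access | Guarantee |
|---|---|---|
| Latent-score regression [2], Galerkin projection [3] | Latent information | No smoothing bias |
| KSE [1] | Samples only | Bias $O(\lambda^2)$ |
| Local Fisher score matching [4] | Samples only | Bias $O(\lambda)$ for a Gaussian kernel |
| Score matching in $\theta$ [5] | Samples only | Exact population minimizer under a proposal for $\theta$ |
| This work | Samples only | Bias $O(\lambda^{k-1})$ with the best constant, and exact minimax risk |

*Table 1: Estimators of the score.*

The exponent $1-1/k$ is familiar from optimization with noisy function values [6–8]. The matching order in the dimension for that problem was recently obtained in [9], using radially localized perturbations. These results leave the constants undetermined. Lam, Li and Zhang [10] found the exact risk of *linear* estimators of a scalar derivative under a third-order condition. For general estimators their bounds differ by a constant factor, and in several dimensions also by a power of $d$. To our knowledge, no minimax theorem was available for the problem posed in [1].

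We make three contributions.

1. Section 2.1 shows that KSA cannot go beyond second order, however smooth the model is.
2. Section 2.2 gives an approximation of arbitrary order. It has the optimal bias–variance constant among all kernels and targets, for every $k$ and $d$ (**Theorem 1**). Section 2.3 gives a finite-sample bound for general network classes.
3. Section 3 determines the exact asymptotic minimax risk over all procedures, including adaptive and nonlinear ones (**Theorem 2**).

Several ingredients are borrowed. Our loss has the form used in least-squares density-ratio fitting [11] and Riesz regression [12]. The one-dimensional differentiation formula is the classical solution of Stechkin's problem [13–16]. The link between such extremal problems and statistical risk is due to Donoho [17], and the use of a nearly Gaussian prior for sharp constants is due to Pinsker [18]. All longer proofs are in the appendices.

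## 2 Methodology: Anchored Score Estimation

### 2.1 Intuition and Motivation

Let $K$ be a probability distribution on $|\epsilon|<\rho$, and let $y(x,\epsilon)\in\mathbb R^d$ be a target. We measure the noise of the target by

$$\Sigma^2=\mathrm E_{\epsilon\sim K,\;x\sim p_0}\,|y|^2 .$$

To leading order, this is the total target variance considered in [1]. By Bayes' rule, KSA is

$$s^{\rm KSA}(x)=\frac{\mathrm E_K[y\,r_\epsilon(x)]}{\mathrm E_K[r_\epsilon(x)]}.\tag{3}$$

The reflection symmetries and the normalization imposed in [1] give $\mathrm E_K[y]=0$, $\mathrm E_K[y\epsilon^{\mathsf T}]=\mathrm{Id}$ and $\mathrm E_K[y|\epsilon|^2]=0$ for every $x$.

**Proposition 1.** *Let $p_0$ have no atoms. There is one model, $(k,L)$-smooth for all $k\ge3$ and $L>0$, on which every such kernel and target have*

$$\|s^{\rm KSA}-s\|\ge \frac{d^2}{10\rho^3\,\Sigma^2}.$$

*Proof.* Let $\phi(x)=\pm1$ have mean zero, and set

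$$r_\epsilon=1+\phi\left(\frac{\epsilon_1}{2\rho}+\frac{|\epsilon|^2}{4\rho^2}\right).$$

Then $|s|=1/(2\rho)$ and $s^{\rm KSA}=s/(1+\phi v)$, where $v=\mathrm E_K|\epsilon|^2/(4\rho^2)\le1/4$. Hence $|s^{\rm KSA}-s|\ge 2v/(5\rho)$. By Cauchy–Schwarz, $d=\mathrm E[y\cdot\epsilon]\le\Sigma\,(\mathrm E_K|\epsilon|^2)^{1/2}$, and the claim follows. ∎

The obstruction is the denominator of (3), in which the positive kernel cannot cancel second moments. We remove the denominator by evaluating the quadratic part of the loss on *anchor* events simulated at $\theta_0$:

$$\mathcal L(f)=\mathrm E_{x\sim p_0}|f(x)|^2-2\,\mathrm E_{\epsilon\sim K,\;x\sim p(\cdot;\theta_0+\epsilon)}\big[y\cdot f(x)\big].\tag{4}$$

Up to a constant, $\mathcal L(f)$ equals $\|f-s^{\rm ASA}\|^2$, where

$$s^{\rm ASA}(x)=\mathrm E_K[y\,r_\epsilon(x)]\tag{5}$$

is the **Anchored Score Approximation**. The loss is convex in $f$ and uses only observable data.

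### 2.2 Anchored Score Approximation

**Setup.** Define $e_0,e_1,\dots$ by $\sec z+\tan z=\sum_j e_jz^j$, and put

$$N_k=\frac{(k-1)e_{k-1}}{k\,e_k},\qquad B_k=\frac{e_{k-1}}k,\qquad \Gamma_k=\frac{e_{k-1}^2}{k}\left(\frac{k-1}{e_k^2}\right)^{1-1/k}.\tag{6}$$

Note that $N_ke_k=(k-1)B_k$ and $N_ke_k+B_k=e_{k-1}$.

| $k$ | $e_k$ | $N_k$ | $B_k$ | $\Gamma_k$ |
|---|---|---|---|---|
| 2 | 1/2 | 1 | 1/2 | 1 |
| 3 | 1/3 | 1 | 1/6 | 0.572 |
| 4 | 5/24 | 6/5 | 1/12 | 0.666 |
| 5 | 2/15 | 5/4 | 1/24 | 0.661 |

*Table 2: The constants in (6).*

We need weights $w_j$ indexed by the odd integers. For $k=2$, the only nonzero weights are $w_{\pm1}=\pm1/2$. For $k\ge3$, let $M$ be the density of a sum of $k$ independent uniform variables on $[-1,1]$, and define $w_j$ by

$$\sum_{j\text{ odd}}w_jz^{-j}=\frac{\sum_{l\text{ even}}M'(l)z^l}{\sum_{l\text{ odd}}M(l)z^l},\qquad|z|=1.\tag{7}$$

For $k=3$ this again gives $w_{\pm1}=\pm1/2$. For $k=4$ it gives $w_{\pm(2i+1)}=\pm\frac35(1-q)(-q)^i$, with $q=11-\sqrt{120}\approx0.046$.

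**Lemma 1.** *For every integer $J\ge2k$ there are weights $w^J_j=-w^J_{-j}$, supported on odd $|j|\le J$, and a number $B_{k,J}$, such that*

$$\Big|f'(0)-\sum_jw_j^Jf(j)\Big|\le B_{k,J}\sup_{[-J,J]}|f^{(k)}|\qquad\text{for all }f\in C^k[-J,J].$$

*As $J\to\infty$, we have $w^J\to w$ in $\ell^1$, $N_{k,J}:=\sum_j|w_j^J|\to N_k$ and $B_{k,J}\to B_k$, all geometrically fast. For $k=2,3$ one can take $w^J=w$.*

Appendix A constructs these weights.

**Comb kernel.** Choose $\lambda$ with $J\lambda<\rho$. Draw $u$ uniformly from $\{\pm d^{-1/2}\}^d$. Independently, draw $j$ with probability $|w^J_j|/N_{k,J}$. Set

$$\epsilon=j\lambda u,\qquad y=\frac{dN_{k,J}}{\lambda}\,\mathrm{sign}(w^J_j)\,u.\tag{8}$$

The pairs $(j,u)$ and $(-j,-u)$ give the same $y$, so $y$ is a function of $\epsilon$.

**Theorem 1 (exact bias–variance trade-off).**

*(a) With the comb kernel, $|y|=dN_{k,J}/\lambda$, and every $(k,L)$-smooth model satisfies*

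$$\|s^{\rm ASA}-s\|\le\sqrt d\,B_{k,J}\,L\,\lambda^{k-1}.$$

*(b) Fix $p_0$ without atoms. Take the infimum over all kernels and all targets $y(x,\epsilon)$ with noise at most $\Sigma$, and the supremum over $(k,L)$-smooth models with this $p_0$. Then, as $\Sigma\to\infty$,*

$$\boxed{\ \inf_{K,y}\ \sup\ \|s^{\rm ASA}-s\|=(1+o(1))\,\sqrt d\,L\,B_k\left(\frac{dN_k}{\Sigma}\right)^{k-1}.\ }\tag{9}$$

*The right side is also a lower bound for the KSA formula (3) with any symmetric kernel.*

The proof is in Appendix C.

For $k=2,3$, the choice (8) is the delta kernel with the linear target recommended in [1]. So, once anchored, that recommendation is optimal among *all* kernels for these two classes. For $k\ge4$, the optimum is a mixture of delta kernels at radii $\lambda,3\lambda,5\lambda,\dots$. Its bias has order $\Sigma^{-(k-1)}$, whereas Proposition 1 holds KSA at $\Sigma^{-2}$.

### 2.3 Anchored Score Estimation using ML

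**Anchored Score Estimation (ASE)** has three steps.

1. Simulate $n_0$ anchor events $x_i^0$ at $\theta_0$.
2. Draw $n_1$ pairs $(\epsilon_i,y_i)$ from (8), and simulate $x_i$ at $\theta_0+\epsilon_i$.
3. Over a class $\mathcal F$ of functions, let $\hat s$ minimize

$$\hat{\mathcal L}(f)=\frac1{n_0}\sum_i|f(x_i^0)|^2-\frac2{n_1}\sum_iy_i\cdot f(x_i).\tag{10}$$

As in [1], the score can be learned over a range of parameters. For each event, draw the base point $\theta$ afresh from a prior $\pi$, and pass $(x,\theta)$ to $f$. Write $\|f\|_\pi^2=\mathrm E_{\theta\sim\pi}\mathrm E_{x\sim p(\cdot;\theta)}|f|^2$.

**Proposition 2.** *Suppose the model is $(k,L)$-smooth around every $\theta$ in the support of $\pi$. Suppose that $|s|$, the ratios $r_\epsilon$ and all members of $\mathcal F$ are bounded by $\Lambda$. Let $\mathcal F$ contain a $1/n$-net in the supremum norm with at most $\exp(H)$ elements, where $H\ge1$. Take $n_0=n_1=n$, $J=2k$ and $\lambda<\min(1,\rho/J)$. Then, with probability at least $1-2\exp(-t)$, every minimizer of (10) satisfies*

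$$\|\hat s-s\|_\pi^2\le3\inf_{f\in\mathcal F}\|f-s\|_\pi^2+C\left(\lambda^{2k-2}+\frac{H+t}{n\lambda^2}\right),$$

*where $C$ depends only on $d,k,L,\Lambda$.*

The proof is in Appendix D.1. With $\lambda\asymp(H/n)^{1/(2k)}$, the last term has order $(H/n)^{1-1/k}$. The same balance with a quadratic bias gives only $(H/n)^{2/3}$.

## 3 Results: The Exact Minimax Risk

Theorem 1 compares methods of one form. We now compare ASE with every possible method.

**Procedures.** A procedure makes $n$ simulator calls. Each point $\epsilon_i$ may depend on all earlier events and on a random seed. The output $\hat s$ is an arbitrary function of $x$. This includes KSE, score matching, and differentiation of a learned likelihood or likelihood ratio.

**Models.** Fix $I_0,\kappa>0$. Let $S=S_n$ be a linear space of bounded functions of $x$, of dimension $m=m_n$. Call $p_0$ *admissible* if

$$\sup_x|g(x)|^2\le\kappa m\|g\|^2\qquad\text{for all }g\in S.\tag{11}$$

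Equivalently, an orthonormal basis $\phi$ of $S$ has $|\phi(x)|^2\le\kappa m$. Histograms whose cells have probability at least $1/(\kappa m)$ are an example. So are trigonometric polynomials on a cube, when $p_0$ is bounded below.

We assume that some admissible $p_0$ exists. Let $\mathcal M_n$ be the set of $(k,L)$-smooth models with admissible $p_0$ and $\|s\|^2\le I_0$. The score need not belong to $S^d$. The minimax excess risk is

$$\mathcal R_n=\inf_{\text{procedures}}\ \sup_{\mathcal M_n}\Big\{\mathrm E\|\hat s-s\|^2-\min_{f\in S^d}\|f-s\|^2\Big\}.$$

**Theorem 2 (exact minimax risk).** *If $m\to\infty$ and $m\ln n/n\to0$, then*

$$\boxed{\ \mathcal R_n=(1+o(1))\;\Gamma_k\,d\,L^{2/k}\left(\frac{dm}{n}\right)^{1-1/k}.\ }\tag{12}$$

*(a) The upper bound is attained by ASE with $\mathcal F=\{f\in S^d:\sup|f|\le n\}$ and*

$$\lambda=\left(\frac{(k-1)\,dm}{e_k^2L^2n}\right)^{1/(2k)},\qquad J=\lceil\lambda^{-1/2}\rceil,\qquad n_0=\Big\lceil n\Big(\frac{m\ln n}n\Big)^{1/(2k)}\Big\rceil,\qquad n_1=n-n_0.\tag{13}$$

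*It does not use $p_0$, $\kappa$ or $I_0$.*

*(b) The lower bound holds locally. Fix any admissible $p_0$, and any mean-zero $\bar s\in S^d$ with $\sup|\bar s|\le1/(2\rho)$ and $\|\bar s\|^2\le I_0/2$, and reveal both to the procedure. The bound still holds over the models with this $p_0$, with $s\in S^d$, and with $\|s-\bar s\|=O(\lambda^{k-1})$.*

The proof is in Appendices D.2 and D.3. We make three observations.

**1. Adaptive simulation gives no first-order gain in the worst case.** The design (8) is fixed in advance, and the anchors use a vanishing fraction of the budget.

**2. The dependence on the dimension is exact.** For every $d$, the risk is $d^{2-1/k}$ times the risk for one parameter. The upper bound uses (2) only along lines through $\theta_0$, while the lower bound uses models that satisfy (2) in every direction at every point.

**3. A known linear constant becomes a universal one.** We have $\Gamma_3=(3/16)^{1/3}$, the constant found in [10] for linear estimators of a scalar derivative. When a whole score function is learned, Theorem 2 shows that no nonlinear estimator improves on it.

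## 4 Conclusions and Outlook

The second-order bias of KSE comes from normalizing by the kernel mixture. Anchoring the loss removes that restriction, and the comb kernel then gives the best bias at each noise level. The resulting estimator attains the minimax risk, including its constant, for every integer smoothness $k\ge2$ and every number of parameters.

The exact constant is proved at a fixed parameter point, for linear function spaces, with $k$ and $L$ known and with independent simulator calls. For networks trained over a range of parameters we prove only the upper bound in Proposition 2, and we do not claim that it is optimal. Choosing the width from the data remains open. We have not run numerical experiments.

## Appendix A: The Differentiation Formula

We prove Lemma 1. The infinite formula is classical [14–16], and we derive it by duality for completeness. For $k=2,3$, Taylor's theorem shows that the central difference has error constants $1/2$ and $1/6$. From now on let $k\ge3$.

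We use two standard facts [13, 16]. First, for every $k\ge2$ the Euler spline

$$\mathcal E_k(t)=\frac4\pi\Big(\frac2\pi\Big)^k\sum_{i\ge0}(-1)^{ik}\,\frac{\sin((2i+1)\pi t/2)}{(2i+1)^{k+1}}$$

is odd and periodic, with $\mathcal E_k'(0)=e_{k-1}$ and $\mathcal E_k^{(k)}(t)=\mathrm{sign}\sin(\pi(t+k)/2)$. It satisfies $|\mathcal E_k|\le e_k$, with equality exactly at the odd integers. Second, Kolmogorov's inequality states that

$$\|f'\|_\infty\le e_{k-1}\big(\|f\|_\infty/e_k\big)^{1-1/k}\|f^{(k)}\|_\infty^{1/k}\qquad\text{for }f\in C_c^\infty(\mathbb R).$$

**Representation.** By the arithmetic–geometric mean inequality, $|f'(0)|\le N_k\|f\|_\infty+B_k\|f^{(k)}\|_\infty$. The Hahn–Banach and Riesz theorems, applied in $C_0(\mathbb R)\times C_0(\mathbb R)$, give signed measures $\mu,\nu$ of total variation at most $N_k,B_k$ such that

$$f'(0)=\int f\,d\mu+\int f^{(k)}\,d\nu\qquad\text{for }f\in C_c^\infty(\mathbb R).\tag{14}$$

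As distributions, $(-1)^k\nu^{(k)}=-\delta_0'-\mu$. So $\nu^{(k-2)}$ is a locally bounded function. Since $k\ge3$, the measure $\nu$ has a continuous density $P$.

By mollification, (14) extends to compactly supported $C^1$ functions whose $k$-th derivative is a finite measure. By multiplying with expanding cutoffs, it also extends to bounded functions with $k$ bounded weak derivatives.

**Identification of the weights.** Taking $f=\mathcal E_k$ gives

$$e_{k-1}=\int\mathcal E_k\,d\mu+\int P\,\mathcal E_k^{(k)}\,dt\le N_ke_k+B_k=e_{k-1}.$$

Equality forces $\mu=\sum_{j\text{ odd}}w_j\delta_j$ with $\sum|w_j|=N_k$. It also forces $P\mathcal E_k^{(k)}\ge0$, so $P$ vanishes on $k+2\mathbb Z$.

For even $l$, the $k$-th derivative of $M(\cdot+l)$ is a combination of point masses on $k+2\mathbb Z$. Hence (14) gives $M'(l)=\sum_jw_jM(j+l)$. Multiplying by $z^l$ and summing over even $l$ yields (7).

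The left side of (7) is bounded on the unit circle, so the rational function on the right has no pole there. Thus $w_j$ decays geometrically. The right side changes sign under $z\mapsto1/z$, so $w_{-j}=-w_j$.

**Unbounded functions.** Taking $f(t)=\exp(\mathrm i\omega t)$ gives $\mathrm i\omega-\sum_jw_j\exp(\mathrm i\omega j)=O(|\omega|^k)$. The formula is therefore exact for polynomials of degree less than $k$.

Taylor's formula with integral remainder now gives

$$f'(0)-\sum_jw_jf(j)=\int\tilde Pf^{(k)}$$

for every $f\in C^k(\mathbb R)$ with bounded $f^{(k)}$, where $\tilde P\in L^1$ does not depend on $f$. By (14), $\tilde P-P$ has zero $k$-th derivative. It is an integrable polynomial, so it vanishes. The error is thus at most $B_k\|f^{(k)}\|_\infty$.

**Truncation.** Let $f\in C^k[-J,J]$ with $|f^{(k)}|\le1$. Extend $f$ to $\mathbb R$ by keeping $f^{(k)}$ constant on each side. Let $Qf$ be the polynomial of degree less than $k$ that interpolates $f$ at $1,3,\dots,2k-1$. Then $|f(j)-Qf(j)|\le(|j|+2k)^k/k!$.

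Replace $f(j)$ by $Qf(j)$ in all terms with $|j|>J$. This gives a formula supported on odd $|j|\le J$. Both its weight vector, in $\ell^1$, and its error constant change by $O(\sum_{|j|>J}|w_j||j|^k)$, which is geometrically small.

Finally, take the antisymmetric part of the new weights. Applying the formula to $f(-t)$ shows that this does not increase the error constant. ∎

## Appendix B: The Least Favorable Perturbation

Both lower bounds use the following vector field.

**Lemma 2.** *For every small $\delta>0$ there is an odd $F\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ such that*

$$|F|\le e_k,\qquad|\partial_u^kF|\le1\ \text{ for all unit }u,\qquad DF(0)=a\,\mathrm{Id},\quad e_{k-1}-\delta\le a\le e_{k-1}.$$

The proof needs an inequality for radial functions. It is only a tool here and we claim no priority for it. Related inequalities appear in [19, 20].

### B.1 Derivatives of Radial Functions

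Let $h\in C^\infty(\mathbb R)$ be even, let $l\ge2$, and put $R(t)=\sqrt{t^2+b^2}$. We show that

$$|\partial_t^l\,h(R(t))|\le\sup|h^{(l)}|.\tag{15}$$

The case $b=0$ is immediate. By symmetry, assume $b>0$ and $t\ge0$.

The Taylor polynomial of $h$ at $0$ of degree $l-1$ is even. Evaluated at $R(t)$, it is a polynomial in $t$ of degree less than $l$. Differentiating the integral remainder $l$ times therefore gives

$$\partial_t^lh(R)=\Big(\frac tR\Big)^lh^{(l)}(R)+\int_0^RW_l(t,c)\,h^{(l)}(c)\,dc,\qquad W_l(t,c)=\frac{\partial_t^l(R-c)^{l-1}}{(l-1)!}.\tag{16}$$

**The kernel $W_l$ is nonnegative.** Fix $0\le c<R=R(t)$. Let $\Phi(\tau)=R(t+\tau)-c$, and let $\tau(z)$ be the power series that solves $\tau=z\Phi(\tau)$. Lagrange inversion [21] states that $n[z^n]\tau^j=j[\tau^{n-j}]\Phi^n$ for integers $n\ge1$ and $j$. With $j=-1$ and $n=l-1$, this gives

$$W_l=-l(l-1)\,[z^l]\,v(z),\qquad v=z/\tau(z).$$

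The identity $(\Phi+c)^2=R^2+2t\tau+\tau^2$ becomes $(1+cv)^2=R^2v^2+2tzv+z^2$. The root with $v(0)=1/(R-c)$ is

$$v=\frac{c-tz+R\sqrt{(1-\alpha z)^2-\beta z^2}}{R^2-c^2},\qquad\alpha=\frac{ct}{R^2}\ge0,\quad\beta=\frac{b^2(R^2-c^2)}{R^4}\ge0.$$

Write $\sqrt{1-\xi}=1-\sum_{i\ge1}\gamma_i\xi^i$, where all $\gamma_i>0$. The square root above equals

$$1-\alpha z-\sum_{i\ge1}\gamma_i\beta^iz^{2i}(1-\alpha z)^{1-2i}.$$

Its coefficients of degree at least two are nonpositive. Hence $W_l\ge0$.

**The total mass is at most one.** Formula (16) also holds for $h(c)=c^l/l!$, whose Taylor polynomial is zero. So

$$(t/R)^l+\int_0^RW_l\,dc=\partial_t^lR^l/l!.$$

The derivative of the right side is $W_{l+1}(t,0)\ge0$. Its limit as $t\to\infty$ is $1$, by termwise differentiation of the expansion of $t^l(1+b^2/t^2)^{l/2}$. It is therefore at most $1$, and (15) follows from (16). ∎

### B.2 Proof of Lemma 2

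Mollify $\mathcal E_k$ with a narrow even probability density. Multiply by a wide even cutoff with values in $[0,1]$ that equals $1$ near zero. Divide by a number slightly larger than $1$. This produces an odd $g\in C_c^\infty(\mathbb R)$ with $|g|\le e_k$, $|g^{(k)}|\le1$ and $a=g'(0)\in[e_{k-1}-\delta,e_{k-1}]$.

Let $h(t)=\int_0^tg$ and $G(\epsilon)=h(|\epsilon|)$. A smooth even function is a smooth function of $t^2$ [22], so $G$ is smooth. Set

$$F=\nabla G=g(|\epsilon|)\,\epsilon/|\epsilon|.$$

Only the bound on $\partial_u^kF$ needs proof.

Along any line with unit direction $u$, the norm $|\epsilon|$ has the form $\sqrt{t^2+b^2}$. So (15) with $l=k+1$ gives $|D^{k+1}G[u,\dots,u]|\le1$. By Banach's theorem [23], a symmetric multilinear form on a Euclidean space attains its norm on the diagonal. Hence $|v\cdot\partial_u^kF|=|D^{k+1}G[u,\dots,u,v]|\le1$ for all unit $u$ and $v$. ∎

## Appendix C: Derivation of the Bias–Variance Trade-Off

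### Proof of Theorem 1(a)

Put $b_u=\lambda^{-1}\sum_jw^J_jr_{j\lambda u}-u\cdot s$. Apply Lemma 1 to $t\mapsto\langle r_{t\lambda u},g\rangle$ for each $g$ with $\|g\|=1$. This gives $\|b_u\|\le B_{k,J}L\lambda^{k-1}$.

Since $\mathrm E[uu^{\mathsf T}]=\mathrm{Id}/d$, equations (5) and (8) give $s^{\rm ASA}-s=d\,\mathrm E_u[u\,b_u]$. The random variables $\sqrt d\,u_i$ are orthonormal. By Bessel's inequality,

$$|s^{\rm ASA}(x)-s(x)|^2\le d\,\mathrm E_u\,b_u(x)^2.$$

Integrating over $x$ proves (a). ∎

### Proof of Theorem 1(b)

For the upper bound, use (a) with $\lambda=dN_{k,J}/\Sigma$. Let $\Sigma\to\infty$ and then $J\to\infty$.

For the lower bound, take $F$ from Lemma 2 and $\lambda=dN_k/\Sigma$. As $p_0$ has no atoms, there are orthonormal mean-zero functions $\phi_1,\dots,\phi_d$ with values $\pm1$. For $\xi\in\{\pm1\}^d$, let $\phi^\xi=(\xi_i\phi_i)_{i\le d}$ and

$$r_\epsilon=1+L\lambda^k\,\phi^\xi\cdot F(\epsilon/\lambda).$$

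For large $\Sigma$ this is positive. It defines a $(k,L)$-smooth model with score $s=aL\lambda^{k-1}\phi^\xi$. Since $\|\phi^\xi\|=\sqrt d$,

$$\sqrt d\,\|s-s^{\rm ASA}\|\ge\langle s-s^{\rm ASA},\phi^\xi\rangle=daL\lambda^{k-1}-\mathrm E[y\cdot\phi^\xi]-L\lambda^k\,\mathrm E\big[(y\cdot\phi^\xi)(F\cdot\phi^\xi)\big],$$

where the expectations are under $K\otimes p_0$.

Average over $\xi$. The middle term vanishes, and the last expectation becomes $\mathrm E[y\cdot F]\le\Sigma e_k$. So for some $\xi$,

$$\|s-s^{\rm ASA}\|\ge\sqrt d\,L\lambda^{k-1}(a-N_ke_k)\ge\sqrt d\,L\lambda^{k-1}(B_k-\delta).$$

Letting $\delta\to0$ proves (9).

If $K$ is symmetric, then $\mathrm E_K[r_\epsilon]=1$ in these models because $F$ is odd. In that case (3) equals (5), and the same bound applies to KSA. ∎

## Appendix D: Derivation of the Risk Bounds

### D.1 Proof of Proposition 2

Pair each anchor $z^0=(x^0,\theta^0)$ with a kernel sample $(z,y)$, where $z=(x,\theta)$. Define

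$$\xi_f=|f(z^0)|^2-|s(z^0)|^2-2\,y\cdot(f-s)(z).$$

Then $\hat s$ minimizes the sample mean $\bar\xi_f$.

Let $b=s^{\rm ASA}-s$. Theorem 1(a) gives $\|b\|_\pi\le C\lambda^{k-1}$. We have $\mathrm E\xi_f=\|f-s\|_\pi^2-2\langle b,f-s\rangle_\pi$, and therefore

$$\big|\mathrm E\xi_f-\|f-s\|_\pi^2\big|\le\tfrac14\|f-s\|_\pi^2+4\|b\|_\pi^2.$$

The boundedness assumptions give $|\xi_f|\le C/\lambda$ and $\mathrm E\xi_f^2\le C\|f-s\|_\pi^2/\lambda^2$. Apply Bernstein's inequality with a union bound over the net. With probability at least $1-2\exp(-t)$, every $f$ in the net satisfies

$$|\bar\xi_f-\mathrm E\xi_f|\le\tfrac14\|f-s\|_\pi^2+C(H+t)/(n\lambda^2).$$

Passing from the net to $\mathcal F$ costs at most $C/(n\lambda)$. Hence, for all $f\in\mathcal F$,

$$\big|\bar\xi_f-\|f-s\|_\pi^2\big|\le\tfrac12\|f-s\|_\pi^2+\Delta,\qquad\Delta=C\Big(\lambda^{2k-2}+\frac{H+t}{n\lambda^2}\Big).$$

The inequality $\bar\xi_{\hat s}\le\bar\xi_f$ now gives $\|\hat s-s\|_\pi^2\le3\|f-s\|_\pi^2+4\Delta$. ∎

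### D.2 Proof of the Upper Bound in Theorem 2

With $\lambda$ as in (13), the right side of (12), without its $o(1)$ term, equals

$$\mathcal R_n^*=d\,k\,B_k^2L^2\lambda^{2k-2}=\frac{d\,e_{k-1}^2L^2\lambda^{2k-2}}{k}.\tag{17}$$

The choices (13) ensure that

$$J\to\infty,\qquad J\lambda\to0,\qquad\frac{n_0}n\to0,\qquad\frac{n_0}{m\ln n}\to\infty,\qquad\frac{n\lambda^2}{n_0}\to0.$$

All estimates below are uniform over $\mathcal M_n$.

**Reduction to a linear statistic.** Let $\phi$ be an orthonormal basis of $S$, and let $f^*$ be the orthogonal projection of $s$ onto $S^d$. By (11), $\sup|f^*|^2\le\kappa mI_0$, so $f^*\in\mathcal F$ for large $n$. The excess risk is $\mathrm E\|g\|^2$, where $g=\hat s-f^*$.

The set $\mathcal F$ is convex and compact. First-order optimality in (10) gives

$$\frac1{n_0}\sum_i|g(x_i^0)|^2\le\frac1{n_1}\sum_iy_i\cdot g(x_i)-\frac1{n_0}\sum_if^*(x^0_i)\cdot g(x_i^0)\le|Z|\,\|g\|,\tag{18}$$

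where $Z$ is the $m\times d$ matrix

$$Z=\frac1{n_1}\sum_i\phi(x_i)y_i^{\mathsf T}-\frac1{n_0}\sum_i\phi(x_i^0)f^*(x_i^0)^{\mathsf T}.$$

**Size of $Z$.** The entries of $\mathrm EZ$ are the coefficients of the projection of $s^{\rm ASA}-s$. By Theorem 1(a) and independence,

$$\mathrm E|Z|^2\le dB_{k,J}^2L^2\lambda^{2k-2}+\frac{d^2N_{k,J}^2}{n_1\lambda^2}\,\mathrm E|\phi(x_1)|^2+\frac{\kappa mI_0}{n_0}.\tag{19}$$

To bound $\mathrm E|\phi(x_1)|^2$, consider the function $t\mapsto\langle r_{tu},|\phi|^2\rangle/(\kappa m)$ on $(-\rho,\rho)$. It is bounded by $1$, and its $k$-th derivative is bounded by $L$. By Taylor's theorem and equivalence of norms on polynomials of degree less than $k$, its first derivative is bounded by a constant $C(k,L,\rho)$. Its value at $0$ is $1/\kappa$. Therefore $\mathrm E|\phi(x_1)|^2\le m(1+C\kappa J\lambda)=(1+o(1))m$.

By (13) and $N_ke_k=(k-1)B_k$, the second term of (19) is at most $(1+o(1))\,d(k-1)B_k^2L^2\lambda^{2k-2}$. The third term is of smaller order because $n\lambda^2/n_0\to0$. Thus $\mathrm E|Z|^2\le(1+o(1))\mathcal R_n^*$.

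**The Gram matrix.** Fix $\delta\in(0,1)$. The matrices $\phi(x_i^0)\phi(x_i^0)^{\mathsf T}$ are independent and positive semidefinite, with mean $\mathrm{Id}$ and norm at most $\kappa m$. By the matrix Chernoff inequality [24], the smallest eigenvalue of their average is below $1-\delta$ with probability at most

$$m\exp\big(-\delta^2n_0/(2\kappa m)\big)=o(n^{-3}).$$

On that event, $\|g\|\le2n$. Off it, (18) gives $\|g\|\le|Z|/(1-\delta)$. Hence

$$\mathrm E\|g\|^2\le(1+o(1))(1-\delta)^{-2}\mathcal R_n^*+o(1/n).$$

Since $\mathcal R_n^*\ge1/n$ for large $n$ and $\delta$ is arbitrary, the upper bound follows. ∎

### D.3 Proof of the Lower Bound in Theorem 2

Fix $\delta\in(0,1/8)$, and take $F$ and $a$ from Lemma 2. Keep $\lambda$ as in (13), and put $A=L\lambda^k$. Then $A\to0$ and

$$ne_k^2=(k-1)\,dm/A^2.\tag{20}$$

Constants below may depend on $\delta$, but not on $n$, $p_0$ or $\bar s$.

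**Step 1: the models.** Let $m'=m-1$, and let $\phi=(\phi_1,\dots,\phi_{m'})$ be orthonormal mean-zero functions in $S$. By (11), $|\phi|^2\le\kappa m$. Put $T(z)=\delta\tanh(z/\delta)$. For $V\in\mathbb R^{m'\times d}$, define

$$\zeta_\epsilon(x)=\phi(x)^{\mathsf T}VF(\epsilon/\lambda),\qquad r^V_\epsilon=1+\bar s\cdot\epsilon+T(\zeta_\epsilon)-\mathrm E_{p_0}T(\zeta_\epsilon).$$

Then $r_\epsilon^V\ge1/4$, $\mathrm E_{p_0}r^V_\epsilon=1$ and $r_0^V=1$. The support of $F(\cdot/\lambda)$ shrinks to the origin, so on that support $r^V_\epsilon\ge1-3\delta$ for large $n$. Since $T'(0)=1$, the score is exactly

$$s^V=\bar s+(a/\lambda)\,V^{\mathsf T}\phi\in S^d.$$

We next check smoothness. By the chain rule, $\partial_u^kT(\zeta_\epsilon)$ equals $T'(\zeta_\epsilon)\,\partial_u^k\zeta_\epsilon$ plus terms bounded by $C\lambda^{-k}|V^{\mathsf T}\phi|^l$, with $2\le l\le k$. We have $|T'|\le1$ and $\|\partial_u^k\zeta_\epsilon\|\le\lambda^{-k}\|V\|_{\rm op}$. Centering does not increase the $L^2$ norm. Therefore

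$$\|\partial_u^kr^V_\epsilon\|\le\lambda^{-k}\Big(\|V\|_{\rm op}+C\sum_{l=2}^k\|V^{\mathsf T}\phi\|_{L^{2k}(p_0)}^l\Big).\tag{21}$$

Define the norm

$$\mathcal N(V)=\max\left\{\frac{\|V\|_{\rm op}}{(1-\delta)A},\ \frac{\|V^{\mathsf T}\phi\|_{L^{2k}(p_0)}}{A^{3/4}}\right\}.$$

If $\mathcal N(V)\le1$, then (21) is at most $\lambda^{-k}((1-\delta)A+CA^{3/2})\le L$ for large $n$. Also $\|s^V-\bar s\|\le e_{k-1}\sqrt d\,L\lambda^{k-1}\to0$. So all these models lie in $\mathcal M_n$ and in the subclass described in part (b).

**Step 2: the prior.** Let $\gamma$ be the density under which the entries of $V$ are independent $N(0,\sigma^2)$, with $\sigma=(1-3\delta)A/\sqrt{m'}$. As $d$ is fixed, the law of large numbers gives $\|V\|_{\rm op}/A\to1-3\delta$ in probability. Gaussian moments give

$$\mathrm E_\gamma\|V^{\mathsf T}\phi\|_{L^{2k}(p_0)}^{2k}\le C(\sigma^2\kappa m)^k=O(A^{2k}).$$

Since $1-3\delta<(1-\delta)^2$, it follows that $\gamma\{\mathcal N\le1-\delta\}\to1$.

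Let $\chi=\min\{1,(1-\mathcal N)_+/\delta\}$, and use the prior

$$\varpi=\frac{\chi^2\gamma}{\int\chi^2\gamma}.$$

It is supported on $\{\mathcal N\le1\}$, and the normalizing integral tends to $1$. The Lipschitz constant of $\chi$ in the Frobenius norm is $O(A^{-1}+\sqrt m\,A^{-3/4})$. This is negligible compared with $\sqrt{m'd}/\sigma\asymp m/A$. The triangle inequality in $L^2$ then bounds the Fisher information of the prior:

$$\mathcal J=4\int|\nabla\sqrt\varpi|^2\le\frac{\big(\sqrt{m'd}/\sigma+2\,\mathrm{Lip}\,\chi\big)^2}{\int\chi^2\gamma}=(1+o(1))\frac{m'd}{\sigma^2}.\tag{22}$$

**Step 3: information in the simulations.** The gradient $\nabla_Vr^V_\epsilon$ is the centered version of $T'(\zeta_\epsilon)\,\phi\,F(\epsilon/\lambda)^{\mathsf T}$. It vanishes for $\epsilon$ outside the support of $F(\cdot/\lambda)$. So, for every query point,

$$\mathrm E_{p_0}\frac{|\nabla_Vr_\epsilon^V|^2}{r^V_\epsilon}\le\frac{m'e_k^2}{1-3\delta}.$$

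Now fix a procedure. Relative to the law of its seed times $p_0^{\otimes n}$, the transcript has density $\ell_V=\prod_ir^V_{\epsilon_i}(x_i)$. Here $\epsilon_i$ is a function of the seed and the earlier events. The terms $\nabla_V\ln r^V_{\epsilon_i}(x_i)$ are martingale differences under this model. Consequently

$$\mathrm E_V\nabla_V\ln\ell_V=0,\qquad\mathrm E_V|\nabla_V\ln\ell_V|^2\le\frac{nm'e_k^2}{1-3\delta}.\tag{23}$$

**Step 4: the Bayes risk.** We may assume that the Bayes risk is finite. Set

$$\hat V=(\lambda/a)\,\mathrm E_{p_0}\big[\phi\,(\hat s-\bar s)^{\mathsf T}\big].$$

By Bessel's inequality, $\|\hat s-s^V\|^2\ge(a/\lambda)^2|\hat V-V|^2$.

We use the van Trees argument [25]. The prior is Lipschitz and compactly supported, and $\ell_V$ is smooth and positive. Integration by parts in $V$ gives

$$\mathrm E\big[(\hat V-V)\cdot\nabla_V\ln(\varpi\ell_V)\big]=m'd,$$

where the expectation is over both the prior and the transcript. By (23), the cross term in $\mathrm E|\nabla_V\ln(\varpi\ell_V)|^2$ vanishes. Cauchy–Schwarz, followed by (20) and (22), gives

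$$\mathrm E|\hat V-V|^2\ge\frac{(m'd)^2}{\mathcal J+nm'e_k^2/(1-3\delta)}\ge(1-o(1))(1-3\delta)^2\,\frac{dA^2}{k}.$$

The approximation error is zero in these models, because $s^V\in S^d$. Hence

$$\mathcal R_n\ge(1-o(1))(1-3\delta)^2(e_{k-1}-\delta)^2\,\frac{d\,L^2\lambda^{2k-2}}{k}.$$

Letting $n\to\infty$ and then $\delta\to0$ gives $\liminf\mathcal R_n/\mathcal R_n^*\ge1$, by (17). This proves part (b) and completes the proof of Theorem 2. ∎
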